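\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathop{\mathrm{E}}}
\def\cube{\{-1,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\poly}{\mathrm{poly}}

\title{Randomly perturbed distributions can be hard to learn from:\\ tight bounds for DNFs, forests and agnostic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kalai and Teng learned decision trees in polynomial time from product distributions with slightly perturbed biases. Later work did the same for DNFs, for majorities of trees, and for agnostic learning of trees. Kalai and Teng also proposed a model without the product assumption: the base distribution is arbitrary, and each bit is flipped at a random rate of at most $c$.

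We prove lower bounds in that model. Agnostic learning of trees has statistical query complexity $n^{\Omega(\log n)}$, even when the best tree has error $n^{-\Omega(1)}$. Learning a majority of any superconstant number of trees has superpolynomial complexity. For $n$-term DNFs and small constant $c$, the complexity is $n^{\Theta(c^{-1}\log(1/c))}$ under the worst known base distribution, against $n^{O(\log(1/c))}$ under the uniform one. Under subexponential LWE, the exponents for DNFs and forests, and superpolynomial hardness of agnostic learning, hold for all algorithms.
\end{abstract}

\section{Introduction}

Smoothed analysis gives polynomial-time algorithms for some of the most stubborn classes in learning theory, mostly for inputs with independent bits. Kalai and Teng \cite{KT} closed their paper with a model that drops independence. An adversary fixes a target $f$ and a distribution $\cD$ on $\cube^n$. Then $a,b$ are drawn uniformly from $[0,c]^n$. To generate an example, draw $x\sim\cD$ and flip each bit independently, with probability $a_i$ if $x_i=1$ and $b_i$ if $x_i=-1$. The resulting string $y$ is labeled $f(y)$. We write $\cD_{a,b}$ for the law of $y$.

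We show that much of the theory for product distributions cannot be moved to this model. Two of its results fail outright. A third, the learnability of DNFs, can survive only with an exponent that is exponentially larger than for a uniform base distribution.

\subsection{Related work}

The algorithm of \cite{KT} finds the large low-degree Fourier coefficients of a function under a perturbed product distribution. Kalai, Samorodnitsky and Teng \cite{KST} used these coefficients to learn DNFs and to learn trees agnostically. Feldman \cite{Fel} extended the approach to thresholds of terms with polynomial total weight, which include majorities of polynomially many trees. Beyond product distributions, Chandrasekaran and Klivans \cite{CK} learn $O(\log n)$-juntas under Markov random fields of logarithmic degree with perturbed external fields.

We know of no earlier lower bound specific to the model above. The bounds of Diakonikolas and Kane \cite{DK} concern halfspaces in a different smoothed model, where the perturbation relaxes the benchmark. The technique closest to ours is that of Bary-Weisberg, Daniely and Shalev-Shwartz \cite{BDS}. They replicate variables, and take majorities of copies of a tree, to make local membership queries useless. We replace replication by a code built from two classical ideas: decoding along curves, as for Reed--Muller codes, and multiplication by interpolation on algebraic curves \cite{CC}.

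Our computational bounds follow Klivans and Sherstov \cite{KS} and Vardi \cite{Var} in making the learner decrypt Regev ciphertexts \cite{Reg}. Vardi proves in this way that unperturbed, distribution-free learning of juntas and trees is hard.

\subsection{Main results}

Logarithms are base two, and we put
\[
\Lambda(c)=\frac1c\log\frac1c .
\]
A statistical query (SQ) algorithm has \emph{complexity} $T$ if it makes at most $T$ queries of tolerance $1/T$. It is given $\cD$, $a$ and $b$. Call a family of targets \emph{$T$-hard} if the following holds for \emph{every} $a,b\in[0,c]^n$. There is a valid way of answering queries under which any algorithm of complexity $T$, run on a random member of the family, achieves error below $1/2-1/T$ on $\cD_{a,b}$ with probability at most $8/T$. By averaging, each algorithm is then defeated by some target fixed before $a,b$ are drawn.

\begin{theorem}\label{th:main}
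There is a constant $\gamma>0$ such that, for all large $n$, one explicit distribution $\cD$ on $\cube^n$ has the following properties for every $c\in(0,1/4]$.
\begin{enumerate}[(a)]
\item If $c\le1/100$, some family of read-once DNFs with at most $n$ terms is $T$-hard for
\[T=n^{\gamma\min(\Lambda(c),\,\log n)}.\]
\item For every $t\ge1$, some family of majorities of at most $t$ trees of depth at most $\log n$ is $T$-hard for
\[T=n^{\gamma\min(t\log(1/c),\,\log n)}.\]
\item Some family of Boolean functions is $n^{\gamma\log n}$-hard, although each member has a decision tree on at most $\log n$ variables that disagrees with it with probability at most $2n^{-1/50}$ under every $\cD_{a,b}$.
\end{enumerate}
\end{theorem}

Part (c) rules out polynomial SQ algorithms for agnostic learning of trees, even when the labels are a function fixed before the perturbation. The next theorem removes the restriction to statistical queries.

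\begin{theorem}\label{th:lwe}
Assume subexponential hardness of LWE, as stated in Section~\ref{sec:lower}. There is an absolute constant $\gamma>0$ such that, for all fixed $c\in(0,1/4]$ and $t\ge1$, no algorithm does any of the following for every $\cD$, with probability $9/10$ over $a,b$, its examples and its coins.
\begin{enumerate}[(a)]
\item Learn $n$-term DNFs to error $1/10$ in time $n^{\gamma\Lambda(c)}$, where $c\le1/100$.
\item Learn majorities of at most $t$ trees of size $n$ to error $1/10$ in time $n^{\gamma t\log(1/c)}$.
\item Agnostically learn trees of size $n$ to excess error $1/20$ in polynomial time.
\end{enumerate}
\end{theorem}

The exponents in Theorem~\ref{th:main} are optimal up to a constant factor. For (c), exhaustive search over sets of $\log n$ variables shows this. For (a) and (b), we prove a matching upper bound.

\begin{theorem}\label{th:upper}
Let $c\in(0,1/4]$ and $\eps,\delta\in(0,1)$, let $\cD$ be arbitrary, and let $f$ be an $s$-term DNF. Let $w$ be any one of the following: an upper bound on the width of $f$; the number $\lceil\frac2c\ln\frac{12s}{\eps\delta}\rceil$; or, if $\cD$ is uniform, the number $\lceil\log\frac{12s}{\eps\delta}\rceil$. Then an SQ algorithm of complexity
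\[
n\cdot\poly\bigl(s/(\eps\delta)\bigr)\cdot c^{-O(w)},
\]
given $\cD$, $a$, $b$ and these parameters, learns $f$ to error $\eps$ with probability at least $1-\delta$ over $a,b$.
\end{theorem}

Take $\eps,\delta$ constant and $c\le 1/100$. Under the worst known base distribution, $n$-term DNFs then have SQ complexity $n^{\Theta(\Lambda(c))}$ whenever $\Lambda(c)\le\log n$. Under the uniform base distribution the complexity is only $n^{O(\log(1/c))}$. At $c=1/\log n$, the comparison is $n^{\Omega(\log n)}$ against $n^{O(\log\log n)}$.

A majority of $t$ trees of depth $\log n$ is a DNF of width $t\log n$ with at most $n^t$ terms. Its complexity is therefore $n^{\Theta(t\log(1/c))}$ whenever $t\log(1/c)\le\log n$. Under perturbed product distributions, in contrast, the running time is polynomial in $t$.

Two limitations should be stated. Theorem~\ref{th:upper} counts queries, and makes no claim about running time. Also, we do not settle whether a \emph{single} tree or DNF can be learned in polynomial time when $c$ is constant and $\cD$ is unknown.

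\subsection{The approach}

When bits are dependent, the clean string can be a codeword and the target can correct the perturbation. Suppose the target recovers a hard function of the clean string except with probability $\eta$. Then a learner with far fewer than $1/\eta$ examples gains nothing from the perturbation. So we ask how small $\eta$ can be for each kind of target.

A DNF benefits from an asymmetry. A true term with $w$ literals survives the flips with probability about $e^{-cw}$, so polynomially many copies of it suffice even when $w\approx(\log n)/c$. A term with a constant fraction of false literals becomes true with probability only $c^{\Omega(w)}=n^{-\Omega(\Lambda(c))}$.

The difficulty is to find a hard function for which every negative example falsifies a constant fraction of every term. Replicating the $k$ bits of a parity is not enough. One wrong bit falsifies only $w/k$ literals, and balancing $c^{-w/k}$ against $n^k$ gives an exponent of about $\sqrt{\Lambda(c)}$.

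Instead, we let the clean example list all values $u^{\top}Zu'$ of a bilinear form $Z$ in $\Theta(\log n)$ dimensions. For every matrix $M$, there is a curve along which these values form a word of a small code of constant relative distance, and this word determines $\langle Z,M\rangle$. The target reads the curve. There are $n^{\Theta(\log n)}$ matrices $M$ to choose from.

\section{Organization}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:decode} constructs the encoding and the targets that decode it. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:alg} gives the matching algorithm. Section~\ref{sec:conc} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $\ell=\log n$ and take $n$ larger than a suitable absolute constant. For matrices over a field, $\langle Z,M\rangle=\sum_{i,j}Z_{ij}M_{ij}$.

A statistical query \cite{Kea} is a function $\psi:\cube^n\times\cube\to[-1,1]$. An answer of tolerance $\tau$ is any number within $\tau$ of $\E[\psi(y,f(y))]$, where $y\sim\cD_{a,b}$. For general algorithms, running time includes the time to evaluate the hypothesis.

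\subsection{Trees, forests and DNFs}

The size of a decision tree is its number of leaves. Any function of at most $\ell$ variables has a tree of depth at most $\ell$ and size at most $n$. A \emph{forest} is the majority of an odd number of trees.

A DNF outputs $1$ when one of its terms is satisfied. Its width is the largest number of literals in a term. It is \emph{read-once} if no variable occurs in it twice.

\section{Decoding through the perturbation}\label{sec:decode}

Fix a finite field $\F$ of size $q$ and an integer $v\ge1$ such that
\begin{equation}\label{eq:par}
q^v\le n^{1/10^5},\qquad\text{and either } q=256 \text{ or } q\ge5v.
\end{equation}
Name the elements of $\F$ by strings of $\lceil\log q\rceil$ bits and apply the Hadamard code. This gives a map $H:\F\to\cube^L$, with $L<2q$, under which distinct elements differ in half of the positions.

A \emph{feature} is a triple $(u,u',j)$ with $u,u'\in\F^v$ and $1\le j\le L$. Its value on $Z\in\F^{v\times v}$ is $H(u^\top Zu')_j$. By \eqref{eq:par} there are at most $\sqrt n$ features. Let $\Enc(Z)\in\cube^n$ list the value of each feature $\lfloor\sqrt n\rfloor$ times, padded with ones. This map is computable in time $\poly(n)$.

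All the lower bounds rest on the following lemma.

\begin{lemma}\label{lem:decode}
Let $M\in\F^{v\times v}$, $\chi:\F\to\cube$ and $c\in(0,1/4]$. In each case below there is a target $f$ such that, for every $Z$ and all $a,b\in[0,c]^n$, the perturbation $y$ of $\Enc(Z)$ satisfies
\[
\Pr\bigl[f(y)\ne\chi(\langle Z,M\rangle)\bigr]\le\eta .
\]
\begin{enumerate}[(i)]
\item The target is a tree on at most $\ell$ variables, and $\eta=n^{-\log(1/c)/100}$.
\item The target is a forest of $t$ such trees, for any odd $t\le\ell$, and $\eta=n^{-t\log(1/c)/400}$.
\item If $1/\ell\le c\le1/100$, the target is a read-once DNF with at most $n$ terms, and $\eta=n^{-\Lambda(c)/400}$.
\end{enumerate}
\end{lemma}

Its proof uses a standard kind of code in which codewords can be multiplied.

\begin{lemma}\label{lem:mult}
There are distinct points $P_1,\dots,P_v$, a nonempty finite set $\Omega$ of further points, and linear spaces $\cV,\cW$ of $\F$-valued functions on these points, such that:
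\begin{enumerate}[(i)]
\item functions in $\cV$ can take any prescribed values at $P_1,\dots,P_v$;
\item the product of two functions in $\cV$ lies in $\cW$, and $\dim\cW\le100v$;
\item every nonzero function in $\cW$ is nonzero on at least half of $\Omega$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $q\ge5v$, take the points in $\F$, with $|\Omega|=4v$. Let $\cV$ and $\cW$ be the polynomials of degree at most $v-1$ and $2v-2$, respectively.

Now let $q=256$. Garcia and Stichtenoth \cite{GS} construct, for each $h=16^m$ with $m\ge1$, a curve over $\F$ of genus at most $h$ with at least $15h$ rational points. Choose $h$ with $v\le h\le16v$. Pick rational points $P_0,P_1,\dots,P_v$, and let $\Omega$ be the remaining ones, so $|\Omega|\ge12h$. Let $\cV$ and $\cW$ be the Riemann--Roch spaces of $3hP_0$ and $6hP_0$.

The divisor $3hP_0-\sum_{i\ge1}P_i$ has degree at least $2h$, which is at least twice the genus. So Riemann--Roch gives (i). Products from $\cV$ lie in $\cW$, and $\dim\cW\le6h+1\le97v$. A nonzero element of $\cW$ has at most $6h$ zeros, which gives (iii).
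\end{proof}

We use these codes to find, for each $M$, a short list of features from which $\langle Z,M\rangle$ can be read robustly.

\begin{lemma}\label{lem:view}
For every $M$ and every integer $w\ge\ell/20$, there is a list of $w$ features, possibly with repetitions, with the following properties. As $Z$ varies, their values form at most $n^{1/1000}$ distinct strings. Any two of these strings differ in at least $w/8$ positions. The string determines $\langle Z,M\rangle$.
\end{lemma}
\begin{proof}
Let $e_i$ be the $i$th unit vector, and let $m_i$ be the $i$th row of $M$, written as a column. By Lemma~\ref{lem:mult}(i), there are $u,u'\in\cV^v$ with $u(P_i)=e_i$ and $u'(P_i)=m_i$ for all $i$. For each $Z$, the function
\[
\phi_Z(P)=u(P)^\top Z\,u'(P)
\]
is a linear combination of products from $\cV$, so it lies in $\cW$. It determines the inner product, because
\[
\sum_{i=1}^v\phi_Z(P_i)=\sum_{i=1}^v e_i^\top Zm_i=\langle Z,M\rangle .
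\]
Moreover, $|\cW|\le q^{100v}\le n^{1/1000}$.

Choose $w$ independent uniform pairs $(P,j)\in\Omega\times\{1,\dots,L\}$, and for each take the feature $(u(P),u'(P),j)$. Its value is $H(\phi_Z(P))_j$, which depends only on $\phi_Z$.

For distinct $\phi,\phi'\in\cW$, we have $H(\phi(P))_j\ne H(\phi'(P))_j$ with probability at least $1/4$. By the Chernoff bound, their strings differ in fewer than $w/8$ positions with probability at most $e^{-w/32}$. Since $w\ge\ell/20>64\ln|\cW|$, a union bound gives one list that works for all pairs. For this list the string determines $\phi_Z$, and hence $\langle Z,M\rangle$.
\end{proof}

Call such a list a \emph{view}, and call its strings \emph{codewords}. Each codeword carries the label $\chi(\langle Z,M\rangle)$. A \emph{copy} of the view is a list of $w$ distinct coordinates of $\Enc(Z)$ holding these features. We can choose $\lfloor\lfloor\sqrt n\rfloor/w\rfloor$ disjoint copies. Given $Z$, all their bits are flipped independently, each with probability at most $c$.

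\begin{proof}[Proof of Lemma~\ref{lem:decode}]
(i) Take $w=\lfloor\ell\rfloor$. The tree reads one copy of the view and outputs the label of a nearest codeword.

Consider a wrong codeword at distance $\Delta\ge w/8$ from the true one. It can be chosen only if at least half of those $\Delta$ positions are flipped. This has probability at most
\[
\bigl(4c(1-c)\bigr)^{\Delta/2}\le c^{\Delta/10}\le c^{w/80},
\]
since $4c(1-c)\le c^{1/5}$ for $c\le1/4$. There are at most $n^{1/1000}\le c^{-\ell/2000}$ codewords. So the tree errs with probability at most
\[
c^{(\ell-1)/80-\ell/2000}\le c^{\ell/100}=n^{-\log(1/c)/100}.
\]

(ii) Put $t$ such trees on disjoint copies. Their errors are independent given $Z$. The majority therefore errs with probability at most $2^tc^{t\ell/200}\le c^{t\ell/400}$.

(iii) Take $w=\lfloor\ell/(20c)\rfloor$, so that $\ell/(40c)\le w\le\ell^2$, and let $r=\lfloor n^{1/4}\rfloor$. For each codeword with label $1$, include $r$ terms. Each term gets its own copy of the view and says that this copy equals the codeword. There are at most $n^{0.251}$ terms, so enough disjoint copies exist, and the DNF is read-once.

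Suppose the true label is $1$. Each of the $r$ terms for the true codeword is satisfied, independently, with probability at least
\[
(1-c)^w\ge e^{-2cw}\ge e^{-\ell/10}\ge n^{-0.15}.
\]
So all of them fail with probability at most $\exp(-n^{0.09})$. This is below $\eta$ because $\Lambda(c)\le\ell\log\ell$.

Suppose the true label is $-1$. Every term then has at least $w/8$ literals that are false on $\Enc(Z)$, and all of these must be flipped. Some term is satisfied with probability at most
\[
n^{0.251}c^{w/8}\le n^{0.251-\Lambda(c)/320}\le n^{-\Lambda(c)/400}.
\]
The last step uses $\Lambda(c)\ge664$, which holds for $c\le1/100$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

With the perturbation corrected, the orthogonality argument of Blum et al.\ \cite{BFJ} applies.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $q=256$ and $v=\lfloor\ell/(8\cdot10^5)\rfloor$, so that \eqref{eq:par} holds. Let $\cD$ be the law of $\Enc(Z)$ for uniform $Z$. Put
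\[
\chi_M(Z)=(-1)^{\mathrm{Tr}\langle Z,M\rangle},
\]
where $\mathrm{Tr}$ is the trace from $\F$ to $\F_2$. These are $N=256^{v^2}=n^{\Omega(\ell)}$ orthonormal functions of $Z$.

Let $\kappa$ be the minimum in the exponent of (a) or (b), so $2\le\kappa\le\ell$. We obtain a target $f_M$ for each $M$ from Lemma~\ref{lem:decode}. For (a), use case (iii) with $c$ replaced by $\max(c,1/\ell)$, which only enlarges the set of allowed rates. For (b), use case (ii) with the largest odd number of trees not exceeding $\min(t,\ell)$. In both cases
\[
\Pr[f_M(y)\ne\chi_M(Z)]\le\eta\le n^{-\kappa/1200}.
\]
For a small absolute $\gamma$, the number $T=n^{\gamma\kappa}$ satisfies $T^4\le N$ and $4\eta T\le1$.

Fix $a,b$. For any $g:\cube^n\to[-1,1]$, Parseval's identity applied to $Z\mapsto\E[g(y)\mid Z]$ gives
\[
\sum_M\E[\chi_M(Z)g(y)]^2\le1 .
\]
So at most $4T^2$ of these expectations exceed $1/(2T)$ in absolute value. For every other $M$,
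\begin{equation}\label{eq:small}
\bigl|\E[f_M(y)g(y)]\bigr|\le\frac1{2T}+2\eta\le\frac1T .
\end{equation}

Write each query as $\psi(y,\sigma)=g_0(y)+\sigma g_1(y)$, where $|g_1|\le1$. The oracle answers $\E[g_0(y)]$ whenever this is valid, and answers exactly otherwise.

Fix the algorithm's coins, and consider the run in which every answer is $\E[g_0(y)]$. This run does not depend on $M$. It produces at most $T$ functions $g_1$ and a hypothesis $h$. All of them satisfy \eqref{eq:small}, except for at most $4T^2(T+1)\le8T^3$ matrices $M$. For every other $M$, this run is the actual run, and $h$ has error at least $1/2-1/(2T)$. The exceptional fraction is at most $8T^3/N\le8/T$. This proves (a) and (b).

For (c), use the family from (b) with $t=\lfloor\ell\rfloor$. The forest $f_M$ and the single tree of Lemma~\ref{lem:decode}(i) each disagree with $\chi_M(Z)$ with probability at most $n^{-1/50}$. So they disagree with each other with probability at most $2n^{-1/50}$.
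\end{proof}

For general algorithms we use the weaker of the two assumptions in \cite[Section 2.1]{Var}. An LWE instance of dimension $k$ has modulus $Q=k^2$, a uniform secret, and $(k+1)\lceil\log Q\rceil+2k$ samples. Each error has mass proportional to $\exp(-\pi e^2/(C^2k))$ at the integer $e$, for a large constant $C$. The assumption is that, for some $\alpha\in(1/2,1)$, no algorithm running in time $2^{O(k^\alpha)}$ distinguishes such an instance from a uniform one with advantage above $1/10$ for all large $k$.

We need two properties of Regev encryption \cite{Reg}; see \cite[Section 4]{Var} for these parameters. Given an instance $I$, one can efficiently sample a uniform bit $\sigma\in\cube$ together with a ciphertext $z\in\mathbb{Z}_Q^{k+1}$, such that:
\begin{enumerate}[(R1)]
\item If $I$ is an LWE instance, then with probability $1-o(1)$ over $I$ there is $m\in\mathbb{Z}_Q^{k+1}$ such that $\sigma$ always equals a fixed function of $\langle z,m\rangle\bmod Q$.
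\item If $I$ is uniform, then $(I,z,\sigma)$ is within statistical distance $o(1)$ of a triple in which $\sigma$ is independent of $(I,z)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:lwe}]
Let $v=\lceil\sqrt{k+1}\,\rceil$, and let $q$ be a prime between $(k+1)Q^2$ and $2(k+1)Q^2$. Put
\[
n=q^{10^5v}=2^{O(\sqrt k\log k)} .
\]
Then \eqref{eq:par} holds. Arrange $z$ and $m$ as $v\times v$ matrices $Z$ and $M$ with entries in $\{0,\dots,Q-1\}$, padding with zeros. Their integer inner product is below $q$. In the situation of (R1), therefore, $\sigma=\chi(\langle Z,M\rangle)$ for some $\chi:\F_q\to\cube$.

Suppose a learner as in (a) or (b) exists, with running time $T$. Given $I$, draw $a,b$ and run the learner for $T$ steps on examples $(y,\sigma)$, where $y$ is the perturbation of $\Enc(Z)$. Accept if its hypothesis predicts $\sigma$ on a fresh example. This takes time $\poly(n,T)=2^{O(\sqrt k\log k)}$.

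If $I$ is uniform, (R2) shows that we accept with probability $1/2+o(1)$.

Otherwise, suppose (R1) holds for $I$. Let $\cD$ be the law of $\Enc(Z)$, and let $f$ be the DNF or forest of Lemma~\ref{lem:decode}, using the largest odd number of trees not exceeding $t$. Neither $\cD$ nor $f$ depends on $a,b$. Each label differs from $f(y)$ with probability at most $\eta$, and $\eta T=o(1)$ if $\gamma$ is small. So with probability $9/10-o(1)$ the hypothesis has error at most $1/10$. We then accept with overall probability at least $0.81-o(1)$, contradicting the assumption.

For (c), suppose an agnostic learner runs in time $n^{A}$. By Lemma~\ref{lem:decode}(i), each forest used above is within $o(1)$ of a single tree of size $n$. So the learner learns these forests to error $1/10$ in time $n^A$, for every fixed $t$. Taking $\gamma t\log(1/c)>A$ gives the same contradiction.
\end{proof}

\section{A matching algorithm}\label{sec:alg}

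The algorithm applies the search of \cite{KT} to the flips, which are independent even when the bits of $x$ are not. In this section, labels are written as $0$ and $1$.

Let $\mu=(a,b)\in[0,c]^{2n}$, and let $\xi\in\{0,1\}^{2n}$ have independent coordinates with means $\mu$. Obtain $y=y(x,\xi)$ by flipping bit $i$ when $x_i=1$ and $\xi_i=1$, or when $x_i=-1$ and $\xi_{n+i}=1$. For Boolean $h$, define
\[
G_h(\xi)=\E_{x\sim\cD}\bigl[h(y(x,\xi))\bigr].
\]
For fixed $h$, this function does not depend on $\mu$.

Given $G:\{0,1\}^{2n}\to[0,1]$, write $G(\xi)=\sum_S\bar G(S)\prod_{i\in S}(\xi_i-\mu_i)$. Put $\nu_S=\prod_{i\in S}\mu_i(1-\mu_i)$ and
\[
G[S]=\E\Bigl[G(\xi)\prod_{i\in S}(\xi_i-\mu_i)\Bigr]=\nu_S\,\bar G(S).
\]
Parseval's identity gives $\sum_SG[S]^2\le\sum_S\nu_S\bar G(S)^2\le1$.

A learner that knows $\cD,a,b$ can compute the function $\E[\prod_{i\in S}(\xi_i-\mu_i)\mid y]$, which takes values in $[-1,1]$. Its correlation with the label is $G_f[S]$. So each $G_f[S]$ costs one statistical query.

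Set
\[
\beta=\frac{\eps\delta^2}{144s^3}\Bigl(\frac c{36}\Bigr)^{w},\qquad
\lambda=\Bigl(\frac{\delta\beta^2}{3}\Bigl(\frac c{17}\Bigr)^{2w}\Bigr)^{2},\qquad
\tau=\frac{\lambda\beta}{3}.
\]

\begin{center}\fbox{\parbox{5.6in}{
Algorithm {\sc A}. All queries have tolerance $\tau$.
\begin{enumerate}
\item Query $G_f[\emptyset]$ and let $\cS_0=\{\emptyset\}$.
\item For $j=1,\dots,2w$, query $G_f[S\cup\{i\}]$ for all $S\in\cS_{j-1}$ and $i\notin S$. Let $\cS_j$ consist of the sets whose answer has absolute value at least $2\tau$.
\item For $S\in\bigcup_j\cS_j$, let $e(S)$ be such an answer. For all other $S$, let $e(S)=0$.
\item Output any Boolean $h$ with $|G_h[S]-e(S)|\le\beta$ for all $|S|\le2w$, if one exists.
\end{enumerate}}}\end{center}

We need the key lemma of \cite{KT} in a form that allows means close to zero. We prove it after the theorem.

\begin{lemma}\label{lem:chain}
Fix $G:\{0,1\}^{2n}\to[0,1]$, and let $\mu$ be uniform in $[0,c]^{2n}$, where $c\le1/4$. The probability that some $S\subseteq U$ with $|U|\le d$ have $|G[U]|\ge\beta$ and $|G[S]|<\lambda\beta$ is at most $\sqrt\lambda\,\beta^{-2}(17/c)^d$.
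\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Every nonempty set that is kept has $|G_f[S]|\ge\tau$. So at most $1+\tau^{-2}$ sets are kept, and the algorithm makes $O(n\tau^{-2})$ queries. This gives the stated complexity.

By Lemma~\ref{lem:chain}, with probability at least $1-\delta/3$, every $U$ with $|U|\le2w$ and $|G_f[U]|\ge\beta$ is kept. In that event $f$ itself qualifies in step 4, and the output satisfies
\begin{equation}\label{eq:close}
|G_h[S]-G_f[S]|\le2\beta\qquad\text{for all }|S|\le2w .
\end{equation}
As in \cite{KST,Fel}, it remains to show that $h$ accepts almost all of every term.

Let $C$ be a term of width at most $w$. Its variables have at most $2w$ flip indicators, forming a set $U$. One assignment $\zeta$ to these indicators forces $y$ to satisfy $C$, whatever $x$ is. Namely, set $(\xi_i,\xi_{n+i})=(0,1)$ to force $y_i=1$, and $(1,0)$ to force $y_i=-1$. Let $p_C=\Pr[\xi_U=\zeta]$. For every $G$,
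\[
\E[G\mid\xi_U=\zeta]=\sum_{S\subseteq U}G[S]\prod_{i\in S}\frac{\zeta_i-\mu_i}{\mu_i(1-\mu_i)} .
\]
Each product has absolute value at most $1/p_C$. For $G=G_f$, the left side equals $1$.

Let $y^C$ be $y$ with the variables of $C$ overwritten so as to satisfy $C$. Then $y^C=y$ whenever $C(y)=1$. So \eqref{eq:close} gives
\[
\Pr[C(y)=1,\ h(y)=0]\le\Pr[h(y^C)=0]=1-\E[G_h\mid\xi_U=\zeta]\le\frac{2\beta\,4^w}{p_C}.
\]
Since $\E[\mu_i^{-1/2}]=2/\sqrt c$ and $1-\mu_i\ge3/4$, we have $\E[p_C^{-1/2}]\le(3/\sqrt c)^w$. By Markov's inequality, with probability at least $1-\delta/3$, all these terms have $1/p_C\le(3s/\delta)^2(9/c)^w$. Their total contribution to $\Pr[f=1,h=0]$ is then at most $\eps/8$.

Next consider the terms wider than $w$, if there are any. On average over $\mu$, each bit is flipped independently with probability $c/2$. So each such term holds with average probability at most $(1-c/2)^w$, and at most $2^{-w}$ if $\cD$ is uniform. By the choice of $w$, these averages sum to at most $\eps\delta/12$. With probability at least $1-\delta/3$, the wide terms therefore have total probability at most $\eps/4$.

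When all three events hold, $\Pr[f=1,h=0]\le3\eps/8$. Taking $S=\emptyset$ in \eqref{eq:close} gives $\Pr[f=0,h=1]\le3\eps/8+2\beta$. The error is thus at most $\eps$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
We use the following inequality from \cite[Lemma 3]{KT}. If $g$ is multilinear in $k$ variables and the product of all $k$ has a coefficient of absolute value at least $1$, then $\Pr[|g|\le\theta]\le2^k\sqrt\theta$ at a uniform point of $[-1,1]^k$.

Fix $S\subsetneq U$ with $|U|\le d$. Put $V=U\setminus S$ and $k=|V|$, and condition on the coordinates of $\mu$ outside $V$. The coefficient $\bar G(S)$ is the derivative $\partial_SG$ of the multilinear extension, evaluated at $\mu$. Hence $\bar G(U)$ is now fixed, and $\bar G(S)$ is multilinear in $(\mu_i)_{i\in V}$ with top coefficient $\bar G(U)$.

After rescaling $[0,c]$ to $[-1,1]$, the inequality shows that the event
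\[
B_{S,U}=\bigl\{|\bar G(S)|<\lambda|\bar G(U)|\bigr\}
\]
has conditional probability at most $\sqrt\lambda\,(8/c)^{k/2}$. Outside this event, $|G[S]|\ge\lambda|G[U]|$, because $\nu_S\ge\nu_U$.

Under the conditioning, $G[U]^2$ is a constant times $\nu_V^2$. We have $\nu_V^2\le c^{2k}$ and $\E[\nu_V^2]\ge(c^2/6)^k$. Removing the conditioning, we get
\[
\E\bigl[G[U]^2\,\mathbf 1_{B_{S,U}}\bigr]\le6^k\sqrt\lambda\,(8/c)^{k/2}\,\E\bigl[G[U]^2\bigr].
\]
Sum over the at most $2^d$ sets $S$, and then over $U$, using $\sum_UG[U]^2\le1$. The total is at most
\[
\sqrt\lambda\,\bigl(12\sqrt{8/c}\bigr)^d\le\sqrt\lambda\,(17/c)^d .
\]
On the event in the lemma, $\sum_{S,U}G[U]^2\mathbf 1_{B_{S,U}}\ge\beta^2$. Markov's inequality finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

Once the bits of an example may be dependent, the target can correct the perturbation, and the benefit of smoothing is limited by how reliably it does so. A DNF can fail with probability as small as $n^{-\Theta(\Lambda(c))}$, and a forest of $t$ trees with probability $n^{-\Theta(t\log(1/c))}$. These are exactly the statistical query exponents for a known base distribution. In particular, no search for large coefficients in this model can be strong enough to learn forests or to learn trees agnostically in polynomial time, unless the LWE assumption fails.

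Two questions remain. The first is whether a single tree or DNF can be learned in polynomial time for constant $c$ and unknown $\cD$. By Theorem~\ref{th:upper}, a superpolynomial SQ lower bound would have to keep $\cD$ hidden from the learner. The second is whether single trees of large depth already need an exponent polynomial in $1/c$, as DNFs do.

\end{document}
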